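\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short proofs of the stability conditions for two heterogeneous
triopoly games with isoelastic demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
X.~Li used computer algebra to determine when the positive equilibrium of two heterogeneous triopoly games is locally stable, in the sense that all eigenvalues of the Jacobian lie in the open unit disk. We prove his stability theorems by hand, assuming that the adjustment speeds are positive. All the decision rules involved are multiples of a single first-order condition, so the two games share one linearization. For identical marginal costs it is similar to a symmetric matrix, and both stability thresholds follow in a few lines. For unequal costs, one cubic gives the stability region and the period-doubling and Neimark--Sacker surfaces. Here a bifurcation means a transversal crossing of the unit circle by eigenvalues, and we show that both kinds occur in both games.

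\medskip
\noindent\textbf{Keywords:} triopoly games; heterogeneous firms; local stability; bifurcations; rank-one perturbation
\end{abstract}

\section{Introduction}

Since the work of Puu \cite{Puu}, the Cournot market with isoelastic demand has been a standard setting for studying how simple decision rules destabilize an equilibrium. Tramontana and Elsadany \cite{TE} considered an adaptive, a naive and a gradient firm in such a market. Naimzada and Tramontana \cite{NT} replaced the adaptive firm by one that uses the local monopolistic approximation (LMA) of \cite{Tuinstra,BNS}. In both games, simulations showed that stability can be lost through either a period-doubling or a Neimark--Sacker bifurcation.

Li \cite{Li} obtained exact results for these games. The theorem we take as his main one \cite[Theorem 3]{Li} concerns a common marginal cost $c$. Let $k>0$ be the speed of the gradient firm and $0<l\le1$ that of the adaptive firm. Then the positive equilibrium has all its eigenvalues in the open unit disk if and only if
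\[
ck<\frac{192-102\,l}{68-33\,l}\quad\text{in the first game},\qquad
ck<\frac{62}{23}\quad\text{in the second}.
\]
He also found the stability regions for two families of unequal costs, and the bifurcation surfaces. His method turns the Schur--Cohn inequalities into a semi-algebraic system, which is then solved by the algorithm of \cite{LW}. The related study \cite{Li2}, which has quadratic costs and is motivated by \cite{TEXA}, relies on cylindrical algebraic decomposition.

Our proof of the main theorem has two steps. First, each rule is written as a positive factor times the same first-order condition. This gives the Jacobian without differentiating any radical or quotient, and it shows that the LMA firm is, to first order, an adaptive firm. Second, the Jacobian is symmetrized, after which stability says that one vector has length less than one. No characteristic polynomial and no root-location criterion is needed.

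The closest earlier idea is in Bischi, Chiarella, Kopel and Szidarovszky \cite[Chapter 2]{BCKS}. They use the diagonal-plus-rank-one form of oligopoly Jacobians, and for concave oligopolies they obtain essentially the criterion of our Proposition~\ref{p:sym} by locating the zeros of a rational function. See also \cite{MS} for isoelastic demand. That criterion is therefore not new, and the linear algebra of symmetric rank-one perturbations is classical \cite{Golub}. Our contribution is the reduction of both games to this form and the short, self-contained proofs that result.

The same linearization gives the other stability theorems of \cite{Li}, the bifurcation surfaces, and the two ways of losing stability. We do not reproduce the transversality polynomials printed in \cite[Theorems 4--7]{Li}. We give necessary and sufficient transversality conditions instead, and show that one of the printed conditions is not necessary.

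Section~\ref{s:models} describes the games. Section~\ref{s:stab} treats stability, beginning with the main theorem (Theorem~\ref{t:main}). Sections~\ref{s:pd} and~\ref{s:ns} treat the two bifurcations, and Section~\ref{s:con} concludes. The Appendix translates our formulas into the polynomials of \cite{Li}.

\section{Models}\label{s:models}

Firm $i$ produces $q_i>0$ at marginal cost $c_i>0$, and the price is $1/Q$, where $Q=\sum_i q_i$. Its output $q_i'$ in the next period is given by one of the rules
\begin{align*}
\text{adaptive:}&\quad q_i'=q_i+l\Big(\sqrt{(Q-q_i)/c_i}-Q\Big),\qquad 0<l\le 1,\\
\text{LMA:}&\quad q_i'=q_i+\tfrac12\big(Q-q_i-c_iQ^2\big),\\
\text{gradient:}&\quad q_i'=q_i+kq_i\big((Q-q_i)/Q^2-c_i\big),\qquad k>0.
\end{align*}
A \emph{naive} firm is an adaptive firm with $l=1$. In both games firm 2 is naive and firm 3 follows the gradient rule. Firm 1 is adaptive in the game $T_{ANB}$ and uses the LMA in the game $T_{LNB}$.

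Put $f_i=Q-q_i-c_iQ^2$, which is $Q^2$ times the marginal profit of firm $i$. After rationalizing the first rule, all three read
\begin{equation}\label{e:rule}
q_i'=q_i+g_if_i,\qquad
g_i=\frac{l}{c_i\big(\sqrt{(Q-q_i)/c_i}+Q\big)},\quad \frac12,\quad \frac{kq_i}{Q^2},
\end{equation}
respectively. Each $g_i$ is smooth and positive.

\section{Local Stability}\label{s:stab}

By \eqref{e:rule}, a positive equilibrium is a solution of $f_1=f_2=f_3=0$. Adding these equations gives
\[
Q=\frac2S,\qquad q_i=Q(1-c_iQ),\qquad\text{where } S=c_1+c_2+c_3 .
\]
This point is called $E_2$ in \cite{Li}. It is positive exactly when
\begin{equation}\label{e:tri}
|c_1-c_2|<c_3<c_1+c_2,
\end{equation}
which we assume from now on. As in \cite[Corollary 1]{Li}, we call $E_2$ \emph{locally stable} if all eigenvalues of the Jacobian $J$ at $E_2$ lie in the open unit disk.

The next two propositions hold for any number of firms. We write $\one$ for the column vector of ones.

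\begin{proposition}\label{p:jac}
At a positive equilibrium,
\[
J=I-D(I+b\one^{T}),\qquad D=\diag(d_i),\qquad b_i=2c_iQ-1,
\]
where $d_i$ is $l/(2c_iQ)$ for an adaptive firm, $1/2$ for an LMA firm, and $k(1/Q-c_i)$ for a gradient firm.
\end{proposition}

\begin{proof}
We have $\partial f_i/\partial q_j=-\delta_{ij}-b_i$. Since $f_i=0$ at the equilibrium, $g_i$ enters the derivative of \eqref{e:rule} only through its value. That value is $d_i$, because $Q-q_i=c_iQ^2$.
\end{proof}

In particular, \emph{$T_{LNB}$ has the same Jacobian at $E_2$ as $T_{ANB}$ with $l=c_1Q=2c_1/S$}. This number lies in $(0,1)$, and $l$ will denote it whenever we discuss $T_{LNB}$.

\begin{proposition}\label{p:sym}
Let $J=I-D(I+b\one^{T})$ with all $b_i,d_i>0$. The eigenvalues of $J$ lie in the open unit disk if and only if
\begin{equation}\label{e:crit}
d_i<2\ \text{ for all } i\qquad\text{and}\qquad \sum_i\frac{b_id_i}{2-d_i}<1 .
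\end{equation}
If all $d_i<2$ and the sum equals $1$, then $-1$ is a simple eigenvalue and the others lie in $(-1,1)$.
\end{proposition}

\begin{proof}
Let $u_i=\sqrt{b_id_i}$. Conjugation by $\diag(u_i)$ turns $I-J$ into the positive definite symmetric matrix $D+uu^{T}$. So the eigenvalues of $J$ are real and less than $1$. They exceed $-1$ exactly when $2I-D-uu^{T}$ is positive definite, which requires all $d_i<2$. When all $d_i<2$, this matrix is congruent to $I-vv^{T}$ with $v=(2I-D)^{-1/2}u$. The eigenvalues of $I-vv^T$ are $1,\dots,1$ and $1-|v|^2$, and $|v|^2$ is the sum in \eqref{e:crit}. Both claims follow from Sylvester's law of inertia.
\end{proof}

\begin{theorem}[{\cite[Theorem 3]{Li}}]\label{t:main}
Let $c_1=c_2=c_3=c$. In $T_{ANB}$, with $0<l\le1$, the equilibrium $E_2$ is locally stable if and only if
\begin{equation}\label{e:main}
ck<\frac{192-102\,l}{68-33\,l}.
\end{equation}
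In $T_{LNB}$ it is locally stable if and only if $ck<62/23$.
\end{theorem}

\begin{proof}
Here $cQ=2/3$, so $b_i=1/3$ and $(d_1,d_2,d_3)=(3l/4,\ 3/4,\ ck/2)$. Condition \eqref{e:crit} becomes
\[
ck<4\qquad\text{and}\qquad \frac{3l}{8-3l}+\frac35+\frac{ck}{4-ck}<3,
\]
that is,
\[
0<\frac{4}{4-ck}<\frac{136-66\,l}{5(8-3l)}.
\]
Solving for $ck$ gives \eqref{e:main}. The game $T_{LNB}$ is the case $l=2/3$, where the bound is $124/46=62/23$.
\end{proof}

The model in \cite{Li} also admits $l=0$. Then firm 1 never moves and $1$ is an eigenvalue, so \eqref{e:main} can only refer to the other two eigenvalues. In that sense it remains true: Proposition~\ref{p:sym}, applied to the lower $2\times2$ block of $J$, gives $ck<48/17$.

We turn to arbitrary costs satisfying \eqref{e:tri}. Proposition~\ref{p:jac} gives
\begin{equation}\label{e:bd}
b_i=\frac{4c_i}{S}-1,\qquad d_1=\frac{l}{1+b_1},\qquad d_2=\frac1{1+b_2},\qquad d_3=\frac{k(c_1+c_2-c_3)}2 .
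\end{equation}
Note that $|b_i|<1$ and $b_1+b_2+b_3=1$. The market share of firm $i$ is $(1-b_i)/2$, so Proposition~\ref{p:sym} applies whenever every firm has less than half of the market.

In general we use the characteristic polynomial $\mu^3-e_1\mu^2+e_2\mu-e_3$ of $I-J$. A principal minor of $I+b\one^T$ equals $1$ plus the sum of the corresponding $b_i$. Hence
\begin{align*}
e_1&=l+1+(1+b_3)d_3,\\
e_2&=(2-b_3)d_1d_2+(2-b_2)d_1d_3+(2-b_1)d_2d_3,\\
e_3&=2d_1d_2d_3>0 .
\end{align*}
Define
\[
F=8-4e_1+2e_2-e_3,\qquad G=2e_2-3e_3,\qquad H=(e_2-e_3)(e_1-e_2+e_3)-e_3 .
\]

\begin{theorem}\label{t:gen}
In either game, $E_2$ is locally stable if and only if $F>0$, $G>0$ and $H>0$. If $1/3\le c_1/c_2\le3$, then $G>0$ holds automatically.
\end{theorem}

\begin{proof}
Since $e_3\ne0$, no eigenvalue $\lambda$ of $J$ equals $1$. Put $\nu=(1+\lambda)/(1-\lambda)$, so that $|\lambda|<1$ if and only if $\re\nu>0$. Substituting $\mu=1-\lambda=2/(\nu+1)$ shows that the three values of $\nu$ are the roots of
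\begin{equation}\label{e:cubic}
e_3\nu^3-G\nu^2+L\nu-F,\qquad L=4e_1-4e_2+3e_3 .
\end{equation}
Multiplying out gives
\begin{equation}\label{e:GL}
GL-e_3F=8H .
\end{equation}
The Routh--Hurwitz criterion \cite[Chapter XV]{Gant} says that the roots of a real cubic $s^3+\alpha s^2+\beta s+\gamma$ all have negative real part if and only if $\alpha>0$, $\gamma>0$ and $\alpha\beta>\gamma$. Taking $s=-\nu$ proves the first claim.

Now let $1/3\le c_1/c_2\le 3$. For $i=1,2$ we have $S<2(c_1+c_2)\le8c_i$, so $b_i>-1/2$. Also $b_1+b_2=1-b_3>0$, so one of $b_1,b_2$ is positive. The function $(2-t)(1+t)$ exceeds $2$ on $(0,1)$ and exceeds $1$ on $(-1/2,1)$. Therefore
\[
\frac{G}{e_3}=\sum_{i=1}^3\frac{2-b_i}{d_i}-3>\sum_{i=1}^2(2-b_i)(1+b_i)-3>0 . \qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorems 1 and 2]{Li}}]\label{c:num}
In $T_{ANB}$ with $(c_1,c_2,l)=(1.63,\,2.1,\,0.6)$, the point $E_2$ is positive and locally stable if and only if $0.47<c_3<3.73$, $F>0$ and $H>0$. In $T_{LNB}$ with $(c_1,c_2)=(0.5,\,0.55)$, the same holds with $0.05<c_3<1.05$.
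\end{corollary}

\begin{proof}
The bounds on $c_3$ are \eqref{e:tri}, and $1/3\le c_1/c_2\le 3$ in both cases.
\end{proof}

The bounds on $c_3$ are the conditions on $LS^1$ and $LS^2$ in \cite{Li}. The inequalities $F>0$ and $H>0$ are the conditions on $LS^3$ and $LS^4$; see the Appendix.

\section{Period-doubling Bifurcation}\label{s:pd}

As in \cite{Li}, bifurcations are defined through eigenvalues, with no condition on the nonlinear terms. Below, $p$ is any one parameter of the game, and derivatives in $p$ follow the equilibrium $E_2$ as it moves.

\begin{definition}
A \emph{period-doubling bifurcation} in $p$ occurs if $J$ has an eigenvalue $\lambda_1=-1$, its other two eigenvalues lie in the open unit disk, and $\partial|\lambda_1|/\partial p\ne0$.
\end{definition}

\begin{theorem}\label{t:pd}
In either game, the following hold.
\begin{enumerate}
\item[(a)] A period-doubling bifurcation in $p$ occurs if and only if $F=0$, $G>0$, $H>0$ and $\partial F/\partial p\neq0$. For $p=k$ the last condition is automatic.
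\item[(b)] Suppose that $4c_i>S$ for all $i$. Then there is $k^*>0$ such that $E_2$ is locally stable exactly for $k<k^*$, and a period-doubling bifurcation in $k$ occurs at $k^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The eigenvalue $-1$ corresponds to $\nu=0$, so it is present exactly when $F=0$. Then \eqref{e:cubic} is $\nu(e_3\nu^2-G\nu+L)$. The other two roots have positive real part if and only if $G,L>0$, which by \eqref{e:GL} means $G,H>0$. Since $F=\det(I+J)$, at such a point
\[
\frac{\partial F}{\partial p}=(1+\lambda_2)(1+\lambda_3)\frac{\partial\lambda_1}{\partial p},
\]
which gives the transversality condition. Finally, $F$ is affine in $k$, and its value at $k=0$ is
\begin{equation}\label{e:F0}
4(1-l)+2(2-b_3)d_1d_2>0 .
\end{equation}
So any zero of $F$ as a function of $k$ is simple.

(b) All $b_i$ are positive. For $i=1,2$ we have $d_i\le1/(1+b_i)$, so the $i$th term in \eqref{e:crit} is at most $b_i/(1+2b_i)<1/2$. The third term increases from $0$ to $\infty$ as $d_3$ runs over $(0,2)$. Hence the sum reaches $1$ at exactly one $k^*$ with $d_3<2$. Apply Proposition~\ref{p:sym} and part (a).
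\end{proof}

Part (b) includes the case of identical costs. The surface $F=0$ is the surface $PD=0$ of \cite[Theorems 4 and 5]{Li}.

The transversality conditions printed there for the costs appear to have been computed with the outputs held fixed, and at least one of them is not necessary. Take $T_{LNB}$ with $(c_1,c_2,c_3,k)=(3,3,2,1)$. The characteristic polynomial of $J$ is $(\lambda+1)(\lambda^2-\lambda/4-1/12)$, and the gradient of $F$ is $-\frac1{12}(1,1,11,28)$. So a period-doubling bifurcation occurs in every parameter. Yet the polynomial
\[
PT^{c_1}_{LNB}=(kc_3-kc_1-kc_2+4)(c_1+c_3-7c_2),
\]
which \cite[Theorem 5]{Li} requires to be nonzero, vanishes at this point.

\section{Neimark--Sacker Bifurcation}\label{s:ns}

\begin{definition}
A \emph{Neimark--Sacker bifurcation} in $p$ occurs if $J$ has nonreal eigenvalues $\lambda_1,\bar\lambda_1$ on the unit circle, its third eigenvalue lies in the open unit disk, and $\partial|\lambda_1|/\partial p\ne0$.
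\end{definition}

\begin{theorem}\label{t:ns}
In either game, the following hold.
\begin{enumerate}
\item[(a)] A Neimark--Sacker bifurcation in $p$ occurs if and only if $H=0$, $F>0$, $G>0$ and $\partial H/\partial p\ne0$.
\item[(b)] Suppose that $1/3\le c_1/c_2\le3$ and that $F>0>H$ at some $k=k_1>0$. Then there is $k^*\in(0,k_1)$ such that $E_2$ is locally stable for $k<k^*$, and a Neimark--Sacker bifurcation in $k$ occurs at $k^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Vieta's formulas and \eqref{e:GL}, the roots of \eqref{e:cubic} satisfy
\begin{equation}\label{e:prod}
8H=e_3^2(\nu_1+\nu_2)(\nu_1+\nu_3)(\nu_2+\nu_3).
\end{equation}
A nonreal pair on the unit circle corresponds to a nonzero purely imaginary pair $\nu_1,\nu_2$, and so forces $H=0$. When $H=0$, the cubic factors as $(e_3\nu-G)(\nu^2+L/e_3)$. The eigenvalues are then placed as required if and only if $G,L>0$, which by \eqref{e:GL} means $G,F>0$. Near such a point,
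\[
4H=e_3^2\,|\nu_1+\nu_3|^2\re\nu_1,\qquad 1-|\lambda_1|^2=\frac{4\re\nu_1}{|\nu_1+1|^2}.
\]
Thus $H$ is a smooth positive multiple of $1-|\lambda_1|^2$, which gives the transversality condition.

(b) We have $G>0$ by Theorem~\ref{t:gen}. Also $F>0$ on $[0,k_1]$, by \eqref{e:F0} and because $F$ is affine in $k$. At $k=0$,
\begin{equation}\label{e:H0}
H=e_2(e_1-e_2)=(2-b_3)d_1d_2\,(1+b_1d_1\cdot b_2d_2)>0,
\end{equation}
because $b_i>-1/2$ gives $|b_i|d_i\le|b_i|/(1+b_i)<1$ for $i=1,2$. So $H$, a polynomial of degree at most two in $k$, changes sign on $[0,k_1]$. It therefore has exactly one zero $k^*$ there, and this zero is simple. Apply Theorem~\ref{t:gen} and part (a).
\end{proof}

The surface $H=0$ is the surface $NS=0$ of \cite[Theorems 6 and 7]{Li}. We can now confirm both routes at the parameter values of the bifurcation diagrams in \cite{Li}.

\begin{corollary}\label{c:two}
Fix $c_1$, $c_2$ (and $l$ for $T_{ANB}$) as in Corollary~\ref{c:num}, and let $k$ increase from $0$. In $T_{ANB}$, stability is first lost by period doubling if $c_3=2.2$, and by a Neimark--Sacker bifurcation if $c_3=0.5$. In $T_{LNB}$ the same holds for $c_3=0.6$ and $c_3=0.1$, respectively.
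\end{corollary}

\begin{proof}
For $c_3=2.2$ and $c_3=0.6$, Theorem~\ref{t:pd}(b) applies. In the other two cases, the following values, rounded to the digits shown, verify the hypothesis of Theorem~\ref{t:ns}(b):
\[
\begin{array}{c|cc|ccc|cc}
 & c_3 & k_1 & e_1 & e_2 & e_3 & F & H\\ \hline
T_{ANB} & 0.5 & 2 & 3.127 & 4.143 & 1.266 & 2.51 & -0.55\\
T_{LNB} & 0.1 & 6 & 2.861 & 4.121 & 1.490 & 3.31 & -0.88
\end{array}
\]
\end{proof}

These hypotheses persist for nearby $c_3$, and $k^*$ is analytic in $c_3$ by the implicit function theorem. It is not constant, because $F$ and $H$ are rational in $c_3$ and are positive at $c_3=c_1+c_2$, where $d_3=0$ and \eqref{e:F0} and \eqref{e:H0} apply. So, apart from isolated values of $c_3$, these nearby crossings are also transversal in $c_3$.

\section{Concluding Remarks}\label{s:con}

The stability conditions of both games follow from the single formula $J=I-D(I+b\one^T)$, in which the decision rules affect only the diagonal matrix $D$. It explains why the two stability regions coincide at $l=2/3$ for identical costs: the two Jacobians are then equal.

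The argument does not depend on the number of firms. Suppose that $n\ge3$ firms with a common cost $c$ use any mixture of the rules. Then $cQ=(n-1)/n$, and Propositions~\ref{p:jac} and~\ref{p:sym} show that the positive equilibrium is locally stable if and only if all $d_i<2$ and
\[
\sum_i \frac{d_i}{2-d_i}<\frac{n}{n-2}.
\]
Replacing a naive firm by an LMA firm lowers its $d_i$ from $n/(2n-2)$ to $1/2$, and so never destroys stability. For identical costs, this is the extension to larger markets suggested in \cite{Li}.

All our results concern the linearization at the equilibrium. We make no claim about the stability of the bifurcating orbits or about chaos.

\section*{Appendix}

This appendix is needed only to compare notation with \cite{Li}. Put $w=16c_1c_2$, $\kappa=k(c_1+c_2-c_3)$ and
\[
U=lS(3S-4c_3)+\kappa\big[2lc_2(3S-4c_2)+2c_1(3S-4c_1)-lS^2\big].
\]
By \eqref{e:bd},
\[
Se_1=(1+l)S+2\kappa c_3,\qquad w(e_2-e_3)=U,\qquad we_3=\kappa lS^2.
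\]
Therefore
\begin{align*}
wSF&=4w\big[(1-l)S-2\kappa c_3\big]+2SU+\kappa lS^3,\\
-w^2SH&=SU^2-wU\big[(1+l)S+2\kappa c_3\big]+w\kappa lS^3 .
\end{align*}
When expanded, the right-hand sides are the polynomials $PD_{ANB}$ and $NS_{ANB}$ of \cite{Li}. Setting $l=2c_1/S$ and multiplying them by $-1/(2c_1)$ and $S/(4c_1^2)$, respectively, gives
\[
PD_{LNB}=-8c_2SF,\qquad NS_{LNB}=-64c_2^2S^2H .
\]
At the parameter values of Corollary~\ref{c:num},
\begin{align*}
LS^3_{ANB}&=5\cdot10^{8}\,PD_{ANB}, & LS^4_{ANB}&=25\cdot10^{14}\,NS_{ANB},\\
LS^3_{LNB}&=8\cdot 10^3\,PD_{LNB}, & LS^4_{LNB}&=8\cdot10^{5}\,NS_{LNB}.
\end{align*}
So $F>0$ reads $LS^3_{ANB}>0$ in the first game and $LS^3_{LNB}<0$ in the second, while $H>0$ reads $LS^4<0$ in both. These are the conditions stated in \cite[Theorems 1 and 2]{Li}.

\end{document}
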